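# On the number of right-hand sides needed to test the Q-property of a quadratic representation over second-order and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malik and Mohan proved that the linear complementarity problem $\mathrm{LCP}(P_a,q)$ for a quadratic representation $P_a$ over the second-order cone $\Lambda^n_+$, $n\ge3$, is solvable for all $q$ only if $a$ or $-a$ is interior to the cone. We determine how far "all $q$" can be replaced by a list of vectors fixed in advance. No finite list works for every $a$. If $a$ is invertible with condition number at most $\kappa$, where $\kappa>1$, then the shortest list has exactly $\lceil \pi/(4\arctan\kappa^{-1/2})\rceil$ members, in every dimension $n\ge3$. This number is a lower bound on every nonpolyhedral symmetric cone. On each fixed cone of that kind, the shortest list has $\frac{\pi}{4}\sqrt\kappa+O(\kappa^{1/3})$ members as $\kappa\to\infty$. For matrices mapping $\Lambda^n_+$ onto itself, $n\ge 3$, no countable list works, even arbitrarily near a certain orthogonal matrix.

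*AMS classification:* 90C33; 17C55; 52C17

*Keywords:* Second-order cone; Quadratic representation; **Q**-property; Test set; Plank problem

## 1. Introduction

Let $K$ be the cone of squares of a Euclidean Jordan algebra $V$. Our main example is the second-order cone $\Lambda^n_+=\{(x_0,\bar x)\in R\times R^{n-1}:\|\bar x\|\le x_0\}$. For a linear map $M$ on $V$ and $q\in V$, the problem $\mathrm{LCP}(M,q)$ asks for $x\in K$ with $Mx+q\in K$ and $\langle x,Mx+q\rangle=0$. The map $M$ has the **Q**-*property* if this problem is solvable for every $q$. It has the $\mathbf R_0$-*property* if zero is the only solution for $q=0$. The **Q**-property refers to a continuum of problems, and we ask how many of them are really needed.

Murty [12] showed that a nonnegative matrix has the **Q**-property over $R^n_+$ exactly when its diagonal is positive. Only $n$ right-hand sides are needed for this, and they do not depend on the matrix. Indeed, if $m_{ii}=0$, there is no solution when $q_i=-1$ and the other entries of $q$ equal $1$. Finite sets of test vectors depending on the matrix have also been studied for the unique solvability of the classical problem, by Murty [11], Tamir [16] and Kostreva [7]; see also the counterexamples in [10].

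Motivated by Murty's theorem, Malik and Mohan [9] considered the quadratic representation $P_a(x)=2a\circ(a\circ x)-a^2\circ x$, which leaves $K$ invariant. On $\Lambda^n_+$, $n\ge3$, they proved that its **Q**- and $\mathbf R_0$-properties are both equivalent to $a$ or $-a$ being interior to the cone. The semidefinite analogue $X\mapsto AXA^{\mathrm T}$ is studied in [1,14,15]. Gowda and Sznajder [5] extended the equivalence of the two properties of $P_a$ to all Euclidean Jordan algebras. The unsolvable right-hand side in [9] is built from the spectral decomposition of $a$. We know of no earlier bounds for right-hand sides chosen independently of $a$.

Let $\tau_V(\kappa)$ be the least number of fixed right-hand sides whose solvability forces the **Q**-property of $P_a$, for all invertible $a$ of condition number at most $\kappa$. We prove that, for every nonpolyhedral $K$ and every $\kappa>1$,

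$$\tau_V(\kappa)\ \ge\ N(\kappa):=\left\lceil\frac{\pi}{4\arctan\kappa^{-1/2}}\right\rceil .$$

Thus, unlike Murty's theorem, the theorems of [5,9] have no finite form on these cones. Equality holds for second-order cones with $n\ge3$ and their products. In higher rank we do not find the exact value, but we show that $\tau_V(\kappa)=\frac\pi4\sqrt\kappa+O(\kappa^{1/3})$, where only the implied constant depends on $V$.

The lower bound uses the idea of maximizing a product of linear forms. This idea comes from the proofs by Ortega-Moreno [13], Zhao [17] and Glazyrin, Karasev and Polyanskii [4] of Fejes Tóth's zone conjecture, which was first settled in [6]. The upper bound in higher rank rests on an integral estimate for the unsolvable right-hand sides on certain line segments.

Section 2 collects the facts we need about Jordan algebras and defines test sets. Section 3 contains the results and ends with an open problem.

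## 2. Symmetric cones, quadratic representations and test sets

Our reference for Euclidean Jordan algebras is [2]. Let $V$ have rank $r$, unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Each $a\in V$ has a spectral decomposition $a=\sum_{j=1}^r\alpha_jf_j$, where $\{f_j\}$ is a Jordan frame. The *condition number* of an invertible $a$ is

$$\operatorname{cond}(a):=\max_j|\alpha_j|\,/\min_j|\alpha_j| .$$

The usual condition number of the operator $P_a$ is $\operatorname{cond}(a)^2$. We call $a$ *indefinite* if it has eigenvalues of both signs.

Let $\mathcal I$ be the set of primitive idempotents. It is compact, it spans $V$, and its elements have trace and norm one. For an idempotent $p$, the algebra is the orthogonal sum of the Peirce spaces $V(p,t)=\{x:p\circ x=tx\}$, $t=1,\frac12,0$. We write $\mathcal S^2$ for the algebra of real symmetric $2\times2$ matrices.

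**Proposition 1** [2,5]. *Let $a=\sum\alpha_jf_j$ and $b$ belong to $V$.*

(i) *$P_a$ is self-adjoint, $P_a(K)\subseteq K$, $P_af_j=\alpha_j^2f_j$, $P_{ta}=t^2P_a$ and $P_{P_ba}=P_bP_aP_b$.*

(ii) *If $b$ is invertible, then $P_b$ maps $K$ onto $K$ and invertible elements to invertible elements.*

(iii) *For an idempotent $p$, the map $P_p$ is the orthogonal projection onto $V(p,1)$. For $c\in\mathcal I$, $P_cx=\langle c,x\rangle c$.*

(iv) *If $x,y\in K$ and $\langle x,y\rangle=0$, then $x\circ y=0$.*

(v) *The extreme rays of $K$ are the rays generated by the elements of $\mathcal I$.*

(vi) *If $V$ is simple and $r\ge2$, then any $c,d\in\mathcal I$ lie in a subalgebra isomorphic to $\mathcal S^2$ whose rank-one projections belong to $\mathcal I$.*

By (i), replacing $a$ by a nonzero real multiple does not affect the solvability of $\mathrm{LCP}(P_a,q)$.

For (vi), see [2, Sections IV.1–IV.2]. In that subalgebra put $v(t)=(\cos t,\sin t)^{\mathrm T}$ and $\gamma(t)=v(t)v(t)^{\mathrm T}\in\mathcal I$. We may choose coordinates so that

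$$\gamma(0)=c,\qquad \gamma(\phi)=d,\qquad\text{where }\ \cos^2\phi=\langle c,d\rangle,\quad 0\le\phi\le\pi/2 .$$

We call $\gamma$ a *circle from $c$ through $d$*. For every $q\in V$, the function $\langle q,\gamma(t)\rangle$ is a quadratic form in $v(t)$. It is therefore a trigonometric polynomial of degree at most one in $2t$.

**Observation 1.** *For $b\in V$ and $c\in\mathcal I$, the element $P_bc$ is a nonnegative multiple of an element of $\mathcal I$.*

**Proof.** For invertible $b$, the map $P_b$ permutes the extreme rays of $K$. The general case follows by a limit, since $\mathcal I$ is compact. $\square$

**Observation 2.** *Let $d\in\mathcal I$ and $a\in V$. Then $P_ad-\langle a,d\rangle a\in V(d,0)$. Moreover, $P_ad$ does not change when an element of $V(d,0)$ is added to $a$.*

**Proof.** Write $a=\alpha d+u+z$ with $\alpha=\langle a,d\rangle$, $u\in V(d,\frac12)$ and $z\in V(d,0)$. The Peirce multiplication rules give $u\circ z\in V(d,\frac12)$, $z^2\in V(d,0)$ and $u^2\in V(d,1)+V(d,0)$. Expanding the definition of $P_a$, we get

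$$P_ad=\alpha^2d+\alpha u+(u^2-d\circ u^2).$$

The last term lies in $V(d,0)$, and $z$ does not occur. $\square$

The algebra $\Lambda^n$ is $R^n$ with the product $x\circ y=(x^{\mathrm T}y,\ x_0\bar y+y_0\bar x)$. For $n\ge3$ it is simple of rank two. Its trace inner product is $2x^{\mathrm T}y$, and the eigenvalues of $a$ are $a_0\pm\|\bar a\|$. Put $J=\operatorname{diag}(1,-1,\dots,-1)$ and $[x,y]=x^{\mathrm T}Jy$. Then

$$\det a=[a,a],\qquad P_a=2aa^{\mathrm T}-(\det a)J. \tag{1}$$

If $x,y\in\Lambda^n_+$ are nonzero and orthogonal, then $[x,x]=0$ and $y=sJx$ for some $s>0$.

**Proposition 2** [5,9]. *If $V$ is simple, then $P_a$ has the **Q**-property if and only if $a$ or $-a$ belongs to $\operatorname{int}K$.*

We use this only for invertible $a$. The "if" part holds because $P_a$ is then positive definite. The "only if" part for invertible $a$ also follows from Lemma 5 below.

The next statement goes back to M. Riesz. A proof is given in [4, Lemma 2.1].

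**Proposition 3.** *Let $N\ge1$. If a nonzero real trigonometric polynomial of degree at most $N$ attains its maximum modulus at $0$, then it has no zero in $(-\frac{\pi}{2N},\frac{\pi}{2N})$.*

**Definition 1.** Let $T\subseteq V$.

(a) $T$ is a *test set* for a class of linear maps if each $M$ in the class for which $\mathrm{LCP}(M,q)$ is solvable for all $q\in T$ has the **Q**-property.

(b) $T$ is a *$\kappa$-test set* if it is a test set for $\{P_a: a\text{ invertible},\ \operatorname{cond}(a)\le\kappa\}$. The least cardinality of a $\kappa$-test set is $\tau_V(\kappa)$.

Choosing the right-hand sides adaptively does not help. Suppose a deterministic procedure decides the **Q**-property in the class (b) from yes/no answers about solvability. For $a=e$ all its answers are "yes", so the vectors it asks about in that run form a $\kappa$-test set.

## 3. Size of test sets for the Q-property of a quadratic representation

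Our first lemma uses a change of variables of the kind in [9, Proposition 5].

**Lemma 1.** *Let $a$ be invertible and $b\in\operatorname{int}K$. Then $\mathrm{LCP}(P_a,q)$ is solvable for every $q\in\operatorname{span}\{a,b\}$.*

**Proof.** Let $\Theta=P_{b^{-1/2}}$, so that $\Theta b=e$. Write $\Theta a=\sum\alpha_jf_j$, where all $\alpha_j\ne0$. Then $\Theta q=\sum\beta_jf_j$ in the same frame. The element

$$\tilde x=\sum_j\alpha_j^{-2}\max(-\beta_j,0)f_j$$

is orthogonal to $\tilde y:=P_{\Theta a}\tilde x+\Theta q=\sum\max(\beta_j,0)f_j$, and both lie in $K$. Since $P_{\Theta a}=\Theta P_a\Theta$, the element $x=\Theta\tilde x\in K$ satisfies $P_ax+q=\Theta^{-1}\tilde y\in K$. Also $\langle x,\Theta^{-1}\tilde y\rangle=0$. $\square$

The second lemma is a Jordan algebra form of Finsler's theorem [3], proved by the familiar rank reduction argument.

**Lemma 2.** *Let $V$ be simple and $a$ indefinite. Suppose that $\langle q,d\rangle>0$ for all $d\in\mathcal I$ with $\langle a,d\rangle\le0$. Then $q+\mu a\in\operatorname{int}K$ for some $\mu\ge0$.*

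**Proof.** Let $\Sigma=\{x\in K:\operatorname{tr}x=1\}$ and $\Sigma'=\{x\in\Sigma:\langle a,x\rangle\le0\}$. Suppose that $x\in\Sigma'$ has two positive eigenvalues, with idempotents $f_1,f_2$. A copy of $\mathcal S^2$ containing $f_1,f_2$ has dimension three and unit $f_1+f_2$. It contains some $z\ne0$ with $\operatorname{tr}z=\langle a,z\rangle=0$, and then $x\pm tz\in\Sigma'$ for small $t$. Hence all extreme points of $\Sigma'$ lie in $\mathcal I$, and $\langle q,\cdot\rangle>0$ on $\Sigma'$.

The compact convex set $\{(\langle a,x\rangle,\langle q,x\rangle):x\in\Sigma\}$ is therefore disjoint from $-R^2_+$. By strict separation there are $\mu,\nu\ge0$ with $\langle\mu a+\nu q,x\rangle>0$ on $\Sigma$, that is, $\mu a+\nu q\in\operatorname{int}K$. Since $a$ is indefinite, $\nu>0$, and we may divide by $\nu$. $\square$

**Theorem 1.** *Let $V$ be simple of rank at least two, let $N\ge1$, and let $\kappa>\cot^2\frac{\pi}{4N}$. Given $q_1,\dots,q_N\in V$, there is an $a\in V$ with eigenvalues $\kappa,\dots,\kappa,-1$ such that $\mathrm{LCP}(P_a,q)$ is solvable for every $q\in\bigcup_i\operatorname{span}\{a,q_i\}$, although $P_a$ does not have the **Q**-property. Consequently $\tau_V(\kappa)\ge N(\kappa)$ for all $\kappa>1$.*

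**Proof.** We may assume that all $q_i\neq0$, replacing zero vectors by $e$. Put $F(x)=\prod_i\langle q_i,x\rangle$.

We first check that $F$ does not vanish identically on $\mathcal I$. No single factor does, since $\mathcal I$ spans $V$. If polynomials $F_1,F_2$ are nonzero at $c_1,c_2\in\mathcal I$ respectively, then both restrict to nonzero trigonometric polynomials on a circle from $c_1$ through $c_2$. So does $F_1F_2$, and the claim follows by induction.

Let $c$ maximize $|F|$ on $\mathcal I$, and define

$$a=\kappa e-(\kappa+1)c .$$

This element has the stated eigenvalues. By Proposition 2, $P_a$ does not have the **Q**-property.

Let $d\in\mathcal I$ satisfy $\langle a,d\rangle\le0$, and take a circle $\gamma$ from $c$ through $d=\gamma(\phi)$. Then $\cos^2\phi\ge\kappa/(\kappa+1)$, so $\tan\phi\le\kappa^{-1/2}$ and $\phi<\frac\pi{4N}$. The function $F(\gamma(t))$ is a trigonometric polynomial of degree at most $N$ in $2t$, with maximum modulus at $0$. By Proposition 3 it has no zero for $0\le t\le\phi$. Thus each $\langle q_i,d\rangle$ is nonzero and has the sign of $\langle q_i,c\rangle$.

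Lemma 2, applied to $q_i$ or $-q_i$, now gives $b_i\in\operatorname{int}K$ with $\operatorname{span}\{a,b_i\}=\operatorname{span}\{a,q_i\}$. Lemma 1 gives the asserted solvability.

Finally, the empty set is not a $\kappa$-test set. If a $\kappa$-test set has $N\ge1$ elements, we have shown that $\kappa\le\cot^2\frac\pi{4N}$. This is equivalent to $N\ge N(\kappa)$. $\square$

**Remark 1.** On $\Lambda^n$, $n\ge3$, the same bound holds for test vectors of the form $u_i+P_av_i$ with fixed $u_i,v_i$, such as the columns of $\pm I$ and $\pm P_a$. The element $a$ in Theorem 1 has $\det a=-\kappa$. By (1), $u_i+P_av_i\in\operatorname{span}\{a,\ u_i+\kappa Jv_i\}$, so we may apply the theorem to $q_i=u_i+\kappa Jv_i$.

We next show that the bound is attained on the second-order cone. The following lemma extends [9, Lemma 3].

**Lemma 3.** *Let $a,q\in\Lambda^n$ be linearly independent, with $\det a<0$ and $\det q<0$. If $\mathrm{LCP}(P_a,q)$ is solvable, then $[a,q]^2>\det a\,\det q$.*

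**Proof.** Scale $a$ so that $\det a=-1$. Let $x$ be a solution and $y=P_ax+q$. Since $q\notin\pm\Lambda^n_+$, both $x$ and $y$ are nonzero. Hence $y=sz$ with $s>0$, $z=Jx$ and $[z,z]=0$. Put $m=a^{\mathrm T}x=[a,z]$. By (1),

$$q=(s-1)z-2ma,\qquad [a,q]=(s+1)m,\qquad \det q=-4sm^2 .$$

Therefore $[a,q]^2-\det a\det q=(s-1)^2m^2$. Here $m\neq0$ because $\det q\ne0$, and $s\neq1$ by linear independence. $\square$

**Theorem 2.** *Let $n\ge3$ and $\kappa>1$. Then $\tau_{\Lambda^n}(\kappa)=N(\kappa)$. With $N=N(\kappa)$, a smallest $\kappa$-test set consists of the vectors*

$$q_j=\Big(0,\ \cos\frac{j\pi}{N},\ \sin\frac{j\pi}{N},\ 0,\dots,0\Big)^{\mathrm T},\qquad j=0,\dots,N-1 .$$

**Proof.** The lower bound is Theorem 1. Since $\kappa>1$, we have $N\ge2$. Let $a$ be indefinite with $\operatorname{cond}(a)\le\kappa\le\cot^2\frac\pi{4N}$. Then

$$\frac{|a_0|}{\|\bar a\|}\le\frac{\kappa-1}{\kappa+1}\le\cos\frac{\pi}{2N},\qquad\text{so}\qquad -\det a\ge\|\bar a\|^2\sin^2\frac\pi{2N}.$$

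The lines spanned by the $\bar q_j$ are equally spaced in a plane. Hence $|\bar a^{\mathrm T}\bar q_j|\le\|\bar a\|\sin\frac\pi{2N}$ for some $j$. As $\sin\frac{\pi}{2N}<1$, this $q_j$ is linearly independent of $a$. Since $\det q_j=-1$, we also have $[a,q_j]^2\le\det a\det q_j$. By Lemma 3, $\mathrm{LCP}(P_a,q_j)$ has no solution. Proposition 2 completes the proof. $\square$

For example, two coordinate vectors suffice for $\kappa\le3+2\sqrt2$, and no two vectors suffice for larger $\kappa$. The corresponding threshold for three vectors is $7+4\sqrt3$.

The invertible $P_a$ are among the matrices with $M(\Lambda^n_+)=\Lambda^n_+$, which are extreme cone-preserving matrices [8]. Theorem 2 has no analogue for this larger class.

**Theorem 3.** *Let $n\ge3$, let $T\subset R^n$ be countable, and let $\epsilon>0$. There is a matrix $M$ without the **Q**-property such that $M(\Lambda^n_+)=\Lambda^n_+$, $\|M-J\|<\epsilon$, and $\mathrm{LCP}(M,q)$ is solvable for all $q\in T$ and for all $q$ outside one hyperplane.*

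**Proof.** Choose $b=(1,\bar b)$ with $\|\bar b\|=1$ and $b^{\mathrm T}q\neq0$ for all nonzero $q\in T$. This is possible because each such $q$ excludes only a null subset of the sphere. Choose $w=(0,\bar w)$ with $\bar w$ a unit vector orthogonal to $\bar b$, and define

$$Sx=[b,x]w-[w,x]b .$$

Then $S$ is skew for $[\cdot,\cdot]$, and $Sb=0$, $S^2x=[b,x]b$, $S^3=0$. For $t>0$, the matrix $G=\exp(tS)$ preserves $[\cdot,\cdot]$ and fixes $b$, so it maps $\Lambda^n_+$ onto itself. Put $M=JG$, with $t$ so small that $\|M-J\|<\epsilon$.

If $q\in\Lambda^n_+$ or $q\in-\Lambda^n_+$, then $0$ or $-M^{-1}q$, respectively, is a solution. Now let $\det q<0$ and $\beta:=b^{\mathrm T}q\ne0$. For $s\neq1$ put $x=(sI-G)^{-1}Jq$. The adjoint of $G$ for $[\cdot,\cdot]$ is $G^{-1}$, and

$$(sI-G)(sI-G^{-1})=(s-1)^2I-st^2S^2 .$$

It follows that

$$[x,x]=\frac{(s-1)^2\det q+st^2\beta^2}{(s-1)^4},\qquad [b,x]=\frac{\beta}{s-1}.$$

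The numerator of $[x,x]$ has one root in $(0,1)$ and one in $(1,\infty)$. Take the root for which $[b,x]>0$. Then $x$ is on the boundary of $\Lambda^n_+$ and $Mx+q=sJx$, so $x$ is a solution.

It remains to show that $q=Jw$ has no solution. As $q\notin\pm\Lambda^n_+$, a solution would be a nonzero $x\in\Lambda^n_+$ with $(sI-G)x=w$ for some $s>0$. If $[b,x]=0$, then $x$ is a multiple of $b$, and hence so is $w$, which is false. So $[b,x]>0$, and $0=[b,w]=(s-1)[b,x]$ gives $s=1$. But $(I-G)x$ equals $-t[b,x]w$ plus a multiple of $b$, and this cannot be $w$. $\square$

We now turn to algebras of arbitrary rank. In Lemmas 4–6 we fix an invertible $a=\sum\alpha_jf_j$ and $c\in\mathcal I$, and study the right-hand sides $se-c$ with $0<s<1$. Put $w_j=\langle c,f_j\rangle$, so that $w_j\ge0$ and $\sum w_j=1$. Terms with $w_j=0$ are omitted from all sums weighted by $w_j$. As in the eigenvalue problem for a rank-one update, we use a secular function,

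$$g(\lambda)=\sum_jw_j\frac{\lambda}{\lambda-\alpha_j}.$$

Let $D$ be the set of real $\lambda\neq0$ that are not poles of $g$ and satisfy $\lambda g'(\lambda)\ge0$.

**Lemma 4.** *If $0<s<1$ and $\mathrm{LCP}(P_a,se-c)$ is solvable, then $s\in g(D)$.*

**Proof.** Let $q=se-c$, let $x$ be a solution, and put $y=P_ax+q$. Since $q\notin K$, we have $x\neq0$. Let $p$ be the sum of the idempotents that carry positive eigenvalues in a spectral decomposition of $x$. Then $\langle y,p\rangle=0$. If $z$ and $p-z$ lie in $K$, it follows that $\langle y,z\rangle=0$ and $\langle q,z\rangle=-\langle P_ax,z\rangle\le0$. That is,

$$\langle c,z\rangle\ge s\operatorname{tr}z. \tag{2}$$

By Observation 1, $P_pc=\nu d$ with $d\in\mathcal I$. Taking traces and using (2) gives $\nu=\langle c,p\rangle\ge s$. Hence $d\in V(p,1)$, the element $p-d$ is an idempotent, and $\langle c,d\rangle=\langle P_pc,d\rangle=\nu$. Now (2) with $z=p-d$ forces $p=d$. Thus $x=td$ for some $t>0$, and $y\in V(d,0)$.

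Put $m=t\langle a,d\rangle$ and $h=se+ma$. By the first part of Observation 2,

$$h-c=y-(P_ax-ma)\in V(d,0).$$

Hence $\langle h,d\rangle=\nu$, and the second part gives $P_hd=P_cd=\nu c$. Let $h_j=s+m\alpha_j$ and $d_j=\langle d,f_j\rangle\geq0$. Taking inner products with $f_j$, we get $h_j^2d_j=\nu w_j$. In particular, $w_j>0$ exactly when $h_jd_j\neq0$. The relations $\sum h_jd_j=\nu$ and $\sum d_j=1$ therefore yield

$$\sum_j\frac{w_j}{h_j}=1,\qquad \sum_j\frac{w_j}{h_j^2}\le\frac1\nu\le\frac1s .$$

Since $s\ne1$, the first relation shows that $m\neq0$. Take $\lambda=-s/m$. Then $\lambda/(\lambda-\alpha_j)=s/h_j$ whenever $w_j>0$. Consequently $g(\lambda)=s$ and

$$\lambda g'(\lambda)=\sum_jw_j\Big(\frac{s}{h_j}-\frac{s^2}{h_j^2}\Big)\ge s-s=0 .\qquad\square$$

To estimate $g(D)$ we use the probability densities $k_\beta(\rho)=\beta/(\rho+\beta)^2$ on $(0,\infty)$, where $\beta>0$. If $\beta<\beta'$, the ratio $k_{\beta'}/k_\beta$ is strictly increasing and equals $1$ at $\rho=\sqrt{\beta\beta'}$. Define

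$$H_+=\sum_{\alpha_j>0}w_jk_{\alpha_j},\qquad H_-=\sum_{\alpha_j<0}w_jk_{|\alpha_j|},\qquad \Omega=\int_0^\infty\min(H_+,H_-)\,d\rho .$$

We have $g'(\lambda)=-\sum w_j\alpha_j/(\lambda-\alpha_j)^2$ and $(\rho-|\alpha_j|)^2\le(\rho+|\alpha_j|)^2$. Hence, for $\rho>0$ and away from the poles,

$$g'(\rho)\le H_-(\rho)-H_+(\rho),\qquad -g'(-\rho)\le H_+(\rho)-H_-(\rho). \tag{3}$$

**Lemma 5.** *Suppose that $\alpha_i>0>\alpha_j$, that $\Gamma^{-1}\le|\alpha_i/\alpha_j|\le\Gamma$, and that $w_i,w_j\ge\omega>0$. Then $\mathrm{LCP}(P_a,se-c)$ is unsolvable for all $s$ in some open subinterval of $(0,1)$ of length at least $\omega/(r\sqrt\Gamma)$.*

**Proof.** By (3) and the definition of $D$,

$$\int_D|g'(\lambda)|\,d\lambda\le\int_0^\infty|H_+-H_-|\,d\rho=1-2\Omega .$$

Let $R(\lambda)=\lambda g'(\lambda)\prod(\lambda-\alpha)^2$, the product being over the distinct poles $\alpha$ of $g$. This is a polynomial of degree at most $2r-1$, and it is negative at every pole. So $D\cup\{0\}=\{R\ge0\}$ is a union of at most $2r-1$ intervals, possibly degenerate, on each of which $g$ is smooth.

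Thus $g(D)$ is covered by at most $2r-1$ intervals of total length at most $1-2\Omega$. Their complement in $(0,1)$ consists of at most $2r$ intervals, and one of these has length at least $\Omega/r$. By Lemma 4 the problem is unsolvable on that interval.

Finally, let $\beta\le\beta'$ be the moduli of $\alpha_i$ and $\alpha_j$. Splitting the integral at $\sqrt{\beta\beta'}$ gives

$$\Omega\ge\omega\int_0^\infty\min(k_\beta,k_{\beta'})\,d\rho=\frac{2\omega}{1+\sqrt{\beta'/\beta}}\ge\frac{\omega}{\sqrt\Gamma}.\qquad\square$$

When the positive and negative eigenvalues differ greatly in size, we can locate the unsolvable interval and remove the factor $r$.

**Lemma 6.** *Let $0<\epsilon,\delta<1$ and $\Gamma=2/(\delta\sqrt\epsilon)$. Suppose that the positive eigenvalues of $a$ lie in $[A,1]$ and the negative ones in $[-B,-\epsilon]$, where $A\ge\Gamma B$. Suppose also that*

$$W:=\sum_{\alpha_j<0}w_j\in[\delta^2,1-\delta^2],$$

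*and write $W=\sin^2\phi$ with $0<\phi<\pi/2$. Then $\mathrm{LCP}(P_a,(\sin^2\psi)e-c)$ is unsolvable for every $\psi\in(0,\pi/2)$ with $|\psi-\phi|\le\sqrt\epsilon-2\epsilon/\delta$.*

**Proof.** For any $\beta\in(B,A)$, the ratio $H_+/k_\beta$ is strictly increasing and $H_-/k_\beta$ is strictly decreasing. So $H_+/H_-$ is strictly increasing. Moreover,

$$H_+(B)<\frac1A\le\frac1{A^2}\le\frac{\delta^2\epsilon}{4B^2}\le\frac{W\epsilon}{4B^2}\le H_-(B),$$

$$H_-(A)<\frac{B}{A^2}\le\frac1{\Gamma^2\epsilon}=\frac{\delta^2}4\le\frac{1-W}4\le H_+(A).$$

Hence $H_+$ and $H_-$ cross at a single point $\rho_0$, which lies in $(B,A)$, and

$$\Omega=\int_0^{\rho_0}H_+\,d\rho+\int_{\rho_0}^\infty H_-\,d\rho .$$

Let $\lambda\in D$. If $\lambda>0$, then (3) gives $\lambda\le\rho_0<A$, so $g$ has no pole in $[0,\lambda]$. Integrating (3) from $g(0)=0$, we obtain

$$g(\lambda)\le\int_0^{\rho_0}(H_--H_+)\,d\rho=W-\Omega .$$

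If $\lambda<0$, then (3) gives $|\lambda|\ge\rho_0>B$, so $g$ has no pole in $(-\infty,\lambda]$. Since $g(-\infty)=1$,

$$1-g(\lambda)\le\int_{\rho_0}^\infty(H_+-H_-)\,d\rho=1-W-\Omega .$$

By Lemma 4, $\mathrm{LCP}(P_a,se-c)$ is unsolvable whenever $s\in(0,1)$ and $|s-W|<\Omega$.

Put $X=\rho_0/(\rho_0+1)$ and $Y=\epsilon/(\rho_0+\epsilon)$. Evaluating the two integrals for $\Omega$ gives

$$\Omega=\sum_{\alpha_j>0}\frac{w_j\rho_0}{\rho_0+\alpha_j}+\sum_{\alpha_j<0}\frac{w_j|\alpha_j|}{\rho_0+|\alpha_j|}\ge(1-W)X+WY .$$

Now $X+\epsilon\ge\frac{\rho_0+\epsilon}{\rho_0+1}$ and $Y+\epsilon\ge\epsilon\,\frac{\rho_0+1}{\rho_0+\epsilon}$, so $(X+\epsilon)(Y+\epsilon)\ge\epsilon$. By the arithmetic–geometric mean inequality,

$$\Omega+\epsilon\ge2\sqrt{W(1-W)\epsilon}=\sqrt\epsilon\,\sin2\phi .$$

The hypothesis on $W$ gives $\sin2\phi\ge\delta$. For $\psi$ as in the statement, Taylor's formula then yields

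$$|\sin^2\psi-W|\le|\psi-\phi|\sin2\phi+(\psi-\phi)^2<\sqrt\epsilon\,\sin2\phi-2\epsilon+\epsilon\le\Omega .\qquad\square$$

**Theorem 4.** *Let $V$ be simple of rank $r\ge2$. Then, as $\kappa\to\infty$,*

$$\tau_V(\kappa)=\frac\pi4\sqrt\kappa+O(\kappa^{1/3}),$$

*where the implied constant depends only on $V$.*

**Proof.** Theorem 1 gives $\tau_V(\kappa)\ge N(\kappa)\ge\frac\pi4\sqrt\kappa$. For the upper bound put

$$\epsilon=\kappa^{-1},\qquad\delta=\kappa^{-1/6},\qquad\Gamma=\frac2{\delta\sqrt\epsilon}=2\kappa^{2/3},\qquad\Delta=\sqrt\epsilon-\frac{2\epsilon}\delta=\kappa^{-1/2}(1-2\delta^2).$$

Take $\kappa$ so large that $\delta\le1/12$. Then $0<\Delta\le\delta$.

Fix $c_0\in\mathcal I$ and a finite set $C\subset\mathcal I$ such that every point of $\mathcal I$ is within distance $1/4$ of $C$. Neither depends on $\kappa$. If $f,f'\in\mathcal I$ are orthogonal, the point $\gamma(\pi/4)$ on a circle from $f$ through $f'$ has inner product $1/2$ with both. Hence

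$$\langle c,f\rangle\ge\tfrac14\quad\text{and}\quad\langle c,f'\rangle\ge\tfrac14\qquad\text{for some }c\in C. \tag{4}$$

For each $c\in C$ choose a circle $\gamma_c$ from $c_0$ through $c=\gamma_c(\phi_c)$. Put $\eta=\arcsin4\delta$ and $c^*=\gamma_c(\eta)$.

Divide $[0,\pi/2]$ into $\lceil\pi/(4\Delta)\rceil$ equal intervals, and let $\Psi$ be the set of their midpoints. Every point of $[0,\pi/2]$ is within $\Delta$ of $\Psi$. Let $\Psi'$ consist of the points of $\Psi$ within $14\delta$ of $0$ or $\pi/2$, and let $L=\lfloor4r\sqrt\Gamma\rfloor+1$. Define

$$\begin{aligned}
T_1&=\{(l/L)e-c:\ c\in C,\ l=1,\dots,L-1\},\\
T_2&=\{(\sin^2\psi)e-c_0:\ \psi\in\Psi\},\\
T_3&=\{(\sin^2\psi)e-c^*:\ c\in C,\ \psi\in\Psi'\}.
\end{aligned}$$

Then $|T_2|=\frac\pi4\sqrt\kappa+O(\kappa^{1/6})$, while $|T_1|$ and $|T_3|$ are $O(\kappa^{1/3})$. Let $a=\sum\alpha_jf_j$ be invertible and indefinite with $\operatorname{cond}(a)\le\kappa$. By Proposition 2, it suffices to find an unsolvable right-hand side in $T_1\cup T_2\cup T_3$.

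*Case 1: Two eigenvalues of opposite signs have moduli whose ratio lies in $[\Gamma^{-1},\Gamma]$.* Apply (4) to their idempotents, and then Lemma 5 with $\omega=1/4$. The resulting interval has length greater than $1/L$, so $T_1$ contains an unsolvable right-hand side.

*Case 2: There is no such pair.* List the eigenvalues in order of modulus. Since $\Gamma^2>\kappa$, the sign changes exactly once. Multiply $a$ by a nonzero scalar so that the eigenvalue of largest modulus is $1$. The eigenvalues then satisfy the hypothesis of Lemma 6. Let $p=\sum_{\alpha_j<0}f_j$. If $\delta^2\le\langle p,c_0\rangle\le1-\delta^2$, Lemma 6 gives an unsolvable right-hand side in $T_2$.

Otherwise $\langle p',c_0\rangle<\delta^2$, where $p'$ is one of the nonzero idempotents $p$ and $e-p$. By (4) there is $c\in C$ with $\langle p',c\rangle\ge1/4$. Put $\sigma(t)=\langle p',\gamma_c(t)\rangle^{1/2}$. Since $\sigma^2$ is a quadratic form in $v(t)$ with values in $[0,1]$, we have $\sigma(t)=\|Zv(t)\|$ for a matrix $Z$ of norm at most one. The identity

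$$\sin\eta\ v(\phi_c)=\sin\phi_c\ v(\eta)-\sin(\phi_c-\eta)\,v(0)$$

gives $2\delta\le\sigma(\phi_c)\sin\eta\le\sigma(\eta)+\delta$. Also $\sigma(\eta)\le\sigma(0)+\eta\le\delta+2\pi\delta$. Therefore

$$\delta^2\le\langle p',c^*\rangle\le64\delta^2\le\tfrac12 .$$

So Lemma 6 applies to $c^*$, and its angle $\phi$ is within $\arcsin8\delta\le13\delta$ of $0$ or $\pi/2$. A point of $\Psi$ within $\Delta$ of $\phi$ belongs to $\Psi'$. Thus $T_3$ contains an unsolvable right-hand side. $\square$

It remains to pass to direct products. Every Euclidean Jordan algebra is a product $V_1\times\cdots\times V_m$ of simple ones. Its cone is polyhedral exactly when every factor has rank one.

**Theorem 5.** *Let $V$ be a Euclidean Jordan algebra with cone of squares $K$.*

(i) *The class $\{P_a:a\in V\}$ has a finite test set if and only if $K$ is polyhedral.*

(ii) *If $K$ is not polyhedral, then $\tau_V(\kappa)\ge N(\kappa)$ for all $\kappa>1$. Moreover, $\tau_V(\kappa)=\frac\pi4\sqrt\kappa+O(\kappa^{1/3})$ as $\kappa\to\infty$ with $V$ fixed.*

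(iii) *If $K$ is a nonpolyhedral product of second-order cones and half-lines, then $\tau_V(\kappa)=N(\kappa)$ for all $\kappa>1$.*

**Proof.** The problem $\mathrm{LCP}(P_a,q)$ splits into the problems $\mathrm{LCP}(P_{a_i},q_i)$ on the simple factors. We claim that $\tau_V(\kappa)=\max_i\tau_{V_i}(\kappa)$.

Given $\kappa$-test sets for the factors, pad them with zeros to a common length and combine them componentwise. Since $\operatorname{cond}(a_i)\le\operatorname{cond}(a)$, this produces a $\kappa$-test set for $V$. Conversely, an invertible $a_i\in V_i$ extends to an element of $V$ with the same condition number, by placing suitable positive multiples of the unit in the other factors. So the projection of a $\kappa$-test set for $V$ is a $\kappa$-test set for $V_i$. This proves the claim.

A factor of rank one has $\tau_{V_i}(\kappa)=0$. Hence (ii) and (iii) follow from Theorems 1, 2 and 4. Since $N(\kappa)\to\infty$, part (ii) gives the "only if" part of (i). If $K$ is polyhedral, then $P_a=\operatorname{diag}(a_i^2)$ on $R^m$, and $\{-e\}$ is a test set. $\square$

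### An open problem

We have found $\tau_V(\kappa)$ exactly for simple algebras of rank two and $\kappa>1$, but only asymptotically in higher rank. We do not know whether $\tau_V(\kappa)-N(\kappa)$ stays bounded as $\kappa\to\infty$ for a fixed simple algebra of rank at least three. Nor do we know whether, for each fixed $\kappa>1$, the numbers $\tau_V(\kappa)$ are bounded independently of the rank.

## References

[1] R. Balaji, T. Parthasarathy, The Q-property of a multiplicative transformation in semidefinite linear complementarity problems, Electron. J. Linear Algebra 16 (2007) 419–428.

[2] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Oxford University Press, Oxford, 1994.

[3] P. Finsler, Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, Comment. Math. Helv. 9 (1937) 188–192.

[4] A. Glazyrin, R. Karasev, A. Polyanskii, Covering by planks and avoiding zeros of polynomials, arXiv:2112.05382.

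[5] M.S. Gowda, R. Sznajder, Some global uniqueness and solvability results for linear complementarity problems over symmetric cones, SIAM J. Optim. 18 (2007) 461–481.

[6] Z. Jiang, A. Polyanskii, Proof of László Fejes Tóth's zone conjecture, Geom. Funct. Anal. 27 (2017) 1367–1377.

[7] M.M. Kostreva, Finite test sets and P-matrices, Proc. Amer. Math. Soc. 84 (1982) 104–105.

[8] R. Loewy, H. Schneider, Positive operators on the n-dimensional ice-cream cone, J. Math. Anal. Appl. 49 (1975) 375–392.

[9] M. Malik, S.R. Mohan, On Q and R₀ properties of a quadratic representation in linear complementarity problems over the second-order cone, Linear Algebra Appl. 397 (2005) 85–97.

[10] S.R. Mohan, R. Sridhar, A note on a characterization of P-matrices, Math. Program. 53 (1992) 237–242.

[11] K.G. Murty, On a characterization of P-matrices, SIAM J. Appl. Math. 20 (1971) 378–384.

[12] K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl. 5 (1972) 65–108.

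[13] O. Ortega-Moreno, An optimal plank theorem, Proc. Amer. Math. Soc. 149 (2021) 1225–1237.

[14] T. Parthasarathy, D. Sampangi Raman, B. Sriparna, Relationship between strong monotonicity property, P₂-property, and the GUS-property in semidefinite linear complementarity problems, Math. Oper. Res. 27 (2002) 326–331.

[15] K.C. Sivakumar, A complementarity property of rank-one multiplicative maps, arXiv:2609.37197, 2026.

[16] A. Tamir, On a characterization of P-matrices, Math. Program. 4 (1973) 110–112.

[17] Y. Zhao, Exploring a planet, revisited, Amer. Math. Monthly 129 (2022) 678–680.
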